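# A SHORT PROOF OF A VALID INEQUALITY FOR SCHEDULING WITH LABOR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we revisit a multi-period cutting plane of Cavalcante, de Souza, Savelsbergh, Wang and Wolsey for the labor constrained scheduling problem. It applies to jobs that need some labor throughout their processing and more than half of the labor supply at the beginning. The number of such jobs in process that started recently is bounded in terms of the labor used by one further job in equally spaced periods. The original proof orders the jobs and matches them to these periods through a system of disjoint intervals. We give a short induction whose step examines the labor constraint of a single period. It proves the full original statement, removes the restrictions on the length of the time window, and also covers blocks of identical jobs.

**Keywords:** Project Scheduling, Labor Constraints, Time-Indexed Formulations, Valid Inequalities

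## 1 Introduction

In the labor constrained scheduling problem (LCSP), jobs linked by precedence relations share a workforce of fixed size, and the number of workers a job needs changes while it runs. Cavalcante et al. [2] study the problem with time-indexed formulations of the kind used in [4, 6]. Their most substantial theoretical result, and the subject of this paper, is Proposition 7 of [2]. It establishes a family of valid inequalities that link several periods through the shape of the labor profiles. They use these inequalities to solve one of their industrial instances.

The proof in [2] consists of seven observations and a claim. It sorts the relevant jobs by start time, assigns an interval to each job but the earliest, and shows that the intervals are disjoint. It then finds a point of an arithmetic progression in every interval, with separate arguments for the first, the intermediate and the last intervals. We know of no other proof. Related later work on cuts for resource constrained scheduling includes the lifted inequalities of Hardin, Nemhauser and Savelsbergh [3] for uniform requirements, the lifted cover and conflict cuts of Araujo et al. [1], and the lifted cumulative constraints of Sidorov [5].

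Our proof keeps two ingredients of [2]. One is the reading of the left-hand side as a number of jobs. The other is the pair of capacity arguments behind their Observations 1 and 6. The ordering, the intervals and the matching to the progression all disappear. Instead we allow the window length to be any integer, which makes the family closed under a shift in time, and we remove one term of the right-hand side at a time. No outside result is used.

The paper is arranged as follows. Section 2 fixes the notation. In Section 3 we state and prove the inequality, and then draw two consequences. Section 4 contains some closing remarks.

## 2 Formulations

We use the notation of [2]. Job $j \in N$ has a positive integer processing time $p_j$ and a nonnegative labor profile $(\ell_{j,1},\ldots,\ell_{j,p_j})$. The labor supply is $L$ in every period.

### 2.1 The job formulation

A schedule gives each job $j$ an integer start period $s_j$. The job is *in process* in period $t$ if $0 \le t-s_j < p_j$, and it then uses $\ell_{j,t-s_j+1}$ units of labor. For every integer $t$, let $x_{j,t}=1$ if $s_j=t$, and $x_{j,t}=0$ otherwise. A feasible schedule satisfies

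$$\sum_{j\in N}\sum_{u=1}^{p_j}\ell_{j,u}\,x_{j,t-u+1}\le L \quad\text{for all integers } t. \tag{1}$$

In [2] this constraint is written for the periods $1,\ldots,T$ of a planning horizon. It holds automatically in the other periods, where nothing is in process except possibly a final dummy job using $L$ units.

Feasible schedules must also respect precedence relations and bounds on the start times. These only reduce the feasible set, and the proof of Proposition 1 does not need them. An inequality is *valid* if every feasible schedule satisfies it.

### 2.2 The block formulation

A *block* $B$ is a chain of jobs, each preceding the next, with a common processing time $p_B$ and a common profile $(\ell_{B,u})$. In particular, two jobs of one block are never in process together. The block variables are $X_{B,t}=\sum_{j\in B}x_{j,t}$.

## 3 Strong Cutting Planes

### 3.1 The inequality

Suppose that jobs $1,\ldots,k$ and positive integers $\alpha,\beta,\xi,t^*$ satisfy the following conditions:

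1. $\ell_{i,u}\ge\xi$ for all $i<k$ and $1\le u\le p_i$;
2. for each $i<k$ there is an integer $h_i\ge t^*$ such that $\ell_{i,u}\ge\alpha$ for $1\le u\le h_i$;
3. $2\alpha>L$ and $\alpha+\beta+\xi>L$.

Define
$$y(t)=1-\sum_{u:\ \ell_{k,u}\ge\beta}x_{k,t-u+1}.$$
Thus $y(t)=0$ if job $k$ uses at least $\beta$ units in period $t$, and $y(t)=1$ otherwise.

**Proposition 1** *Under conditions 1–3, the inequality*

$$\sum_{i=1}^{k-1}\ \sum_{u=1}^{\min\{p_i,\,q+h_i\}}x_{i,t-u+1}\ \le\ 1+\sum_{r\ge0:\ rt^*<q}y(t-rt^*) \tag{2}$$

*is valid for all integers $t$ and $q$. Empty sums are zero.*

**Proof:** Fix a feasible schedule. The left-hand side of (2) is the cardinality of
$$S(t,q)=\{\,i<k:\ 0\le t-s_i<\min\{p_i,\,q+h_i\}\,\}.$$
Every member of this set is in process in period $t$. Call a member $i$ *heavy* if $t-s_i<h_i$. A heavy member uses at least $\alpha$ units in period $t$, so there is at most one, because $2\alpha>L$.

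We use induction on the number of $y$-terms in (2), for all $t$ at once. If there are none, then $q\le0$, all members are heavy, and $|S(t,q)|\le1$. Now let $q>0$. As the right-hand side is at least 1, we may assume that $|S(t,q)|\ge2$.

*Observation 1: At most $y(t)$ members are heavy.* A heavy member and a second member together use at least $\alpha+\xi>L-\beta$ units in period $t$, which forces $y(t)=1$.

*Observation 2: Every member that is not heavy lies in $S(t-t^*,q-t^*)$.* Such a member has $t-s_i\ge h_i\ge t^*$, and hence $0\le t-t^*-s_i<\min\{p_i,\,q-t^*+h_i\}$.

Therefore
$$|S(t,q)|\ \le\ y(t)+|S(t-t^*,\,q-t^*)|.$$
By induction, the last term is at most $1+\sum_{r\ge1:\ rt^*<q}y(t-rt^*)$. This gives (2). □

For $q\ge1$ the right-hand side of (2) reads
$$1+y(t)+y(t-t^*)+\cdots+y\big(t-(\lceil q/t^*\rceil-1)t^*\big).$$
So (2) with $q=q^*$ is inequality (26) of [2], where the job index printed as $j$ should be $i$. Proposition 7 of [2] takes $\xi$ to be the smallest requirement of jobs $1,\ldots,k-1$. Besides conditions 1–3, it assumes that

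- $k\ge3$ and $\alpha+\beta\le L$;
- $\ell_{k,u}\ge\beta$ for some $u$;
- $t^*\le q^*\le\min_{i<k}p_i$.

It is therefore a special case of Proposition 1.

### 3.2 Two consequences

Since $q$ has no upper bound, it can always be rounded up.

**Corollary 1** *Assume conditions 1–3, and let $q\ge1$ and $q'=\lceil q/t^*\rceil t^*$. Then inequality (2) for $(t,q')$ is valid and, together with $x\ge0$, implies inequality (2) for $(t,q)$.*

**Proof:** Validity follows from Proposition 1. The two right-hand sides coincide, and every variable on the left for $q$ also appears on the left for $q'$. □

For example, take $L=5$ and the profiles $\ell_1=(3,3,1)$, $\ell_2=(3,3,1,1,1,1)$, $\ell_3=(2)$, with $\alpha=3$, $\beta=2$, $\xi=1$ and $t^*=h_1=h_2=2$. The largest window allowed in [2] is $q^*=3$, which gives
$$\sum_{u=1}^{3}x_{1,t-u+1}+\sum_{u=1}^{5}x_{2,t-u+1}\le 1+y(t)+y(t-2).$$
Rounding up to $q'=4$ adds $x_{2,t-5}$ to the left-hand side and leaves the right-hand side unchanged.

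An extension to blocks is mentioned in [2] and left to the reader. The same induction proves it.

**Corollary 2** *Let $B_1,\ldots,B_k$ be disjoint blocks whose profiles satisfy conditions 1–3, with block $B_i$ in place of job $i$. Put $Y(t)=1-\sum_{u:\ \ell_{B_k,u}\ge\beta}X_{B_k,t-u+1}$. Then, for all integers $t$ and $q$, the inequality*

$$\sum_{i=1}^{k-1}\ \sum_{u=1}^{\min\{p_{B_i},\,q+h_i\}}X_{B_i,t-u+1}\ \le\ 1+\sum_{r\ge0:\ rt^*<q}Y(t-rt^*)$$

*is valid.*

**Proof:** Define $S(t,q)$ over all jobs of $B_1\cup\cdots\cup B_{k-1}$, giving each job of $B_i$ the value $h_i$. Its cardinality is the left-hand side. Since the jobs of $B_k$ do not overlap, $Y(t)\in\{0,1\}$. Moreover $Y(t)=1$ whenever the jobs of $S(t,q)$ leave fewer than $\beta$ units free in period $t$. These are the only properties of $y$ used in the proof of Proposition 1, so that proof applies with $Y$ in place of $y$. □

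## 4 Conclusions

Although inequality (2) spans many periods, it follows from one comparison made repeatedly. If at least two jobs are counted, then moving $t$ back by $t^*$ periods and shortening the window by the same amount loses at most $y(t)$ of them. The induction is possible because the window is allowed to become shorter than $t^*$. Its base case is the usual single machine constraint of time-indexed models [6], applied to the opening $h_i$ periods of the jobs.

We have treated validity only. It remains to be seen when these inequalities define facets, and whether the longer windows of Corollary 1 improve the bounds on the benchmark instances of [2].
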